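# Size Transferability of Graph Convolutional Networks from Bounded Subgraphs: A Characterization at Every Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

In size transfer, a Graph Convolutional Network (GCN) is trained on small sampled subgraphs and then run on the full graph. Known guarantees start from a random graph model or a limit object, and they give sufficient conditions. We determine when samples of bounded size are enough. We consider graph families of arbitrary sparsity in which most edges join nodes of comparable degree, and samplers that explore through random edges and random neighbors. We prove that degree-normalized GCNs transfer to every accuracy **if and only if** the family is *piecewise dense*: almost all edges can be covered by disjoint node sets that together have constant edge density. When the condition holds, one sampler serves networks of every width. When it fails, even a single linear layer does not transfer, however the sample is reweighted. On expanders, the condition is exactly subsequential convergence to generalized graphons. We also determine the worst-case error in terms of sample size and edge density.

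## 1. Introduction

GCNs (Kipf & Welling, 2017) are expensive to train on large graphs, so they are often trained on sampled subgraphs (Chiang et al., 2019; Zeng et al., 2020). This works best when the required sample size depends on the desired accuracy and not on the size of the target. Dense graphs allow this, as graphon theory explains (Ruiz et al., 2020).

Real networks are sparse, and different sampling strategies produce subgraphs of different sparsity. Shu et al. (2026) therefore asked for a guarantee that holds across sparsity levels. They obtained one for graphs drawn from a smooth, rapidly decaying generalized graphon. Such graphs have a particular shape: with $m$ edges, almost all edges lie in one core of $O(\sqrt m)$ nodes (Borgs et al., 2018). Grids, sparse geometric graphs and sparse block models do not have this shape.

This leaves the underlying question open. Which graphs can be downsampled to bounded size without changing what a GCN computes? Is the generalized graphon one convenient model among many, or does transfer force such structure?

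We show that transfer forces the structure piece by piece. For a partition of the nodes, count the node pairs that lie within parts. Transfer from bounded samples is possible exactly when some partition keeps almost all edges while having only $O(m)$ such pairs. No random model, degree bound or smoothness of features is assumed.

*Table 1. Conditions for GCN transferability. The works differ in normalization and error measure.*

| Works | Condition on the graphs | Type |
|---|---|---|
| Ruiz et al. (2020) | Graphon model | Sufficient |
| Keriven et al. (2020) | Scaled graphon, degree $\Omega(\log n)$ | Sufficient |
| Wang et al. (2024) | Manifold model | Sufficient |
| Alimohammadi et al. (2023) | Locally convergent samples | Sufficient |
| Shu et al. (2026) | Generalized graphon model | Sufficient |
| **This work** | **Piecewise dense** | **Necessary and sufficient (Theorem 5.1)** |

Our contributions are the following:

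- We characterize the degree-balanced families on which GCNs transfer from bounded crawls. Dense graphs, generalized graphons, geometric graphs and bounded-degree hyperfinite graphs are all instances of one condition.
- We give a universal sampler. With suitable parameters, it succeeds on such a family whenever any crawler does.
- We prove that generalized graphons are necessary for transfer on expanders.
- We show that the worst-case error of $k$-node samples at edge density $\rho$ is of order $(1+k\rho)^{-1/2}$.

## 2. Related Work

**Transfer in Dense Graphs.** Ruiz et al. (2020) compare GCNs on graphs drawn from a common graphon. Borgs et al. (2018) extend graphons to $\mathbb R_+^2$ by stretching, and Ji et al. (2024) develop signal processing on these objects. Shu et al. (2026), our starting point, derive GCN transfer bounds in that setting.

**Transfer in Sparse Graphs.** Keriven et al. (2020) treat scaled graphons, Wang et al. (2024) treat manifolds, and Le & Jegelka (2023) discretize graphops. Amran et al. (2026) construct a compact space containing both sparse and dense graphs. These works do not ask whether a good small graph can be found inside a given target. Alimohammadi et al. (2023) study training on subgraphs, assuming that the subgraphs converge locally. Le & Weber (2026) use hyperfiniteness to transfer optimization values between bounded-degree graphs. We know of no earlier necessary and sufficient condition for subgraph transfer that covers all sparsity levels.

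**Graph Decompositions.** A bounded-degree family is hyperfinite if deleting an arbitrarily small fraction of edges leaves bounded components (Elek, 2007). Romero et al. (2023) unify hyperfinite and dense instances for a different purpose, the approximation of constraint satisfaction problems. Our sampler adapts the local partitioning of Hassidim et al. (2009), with random marking as in Luby (1986). Our converse borrows the idea of studying dense spots and their intersections from Hladký et al. (2017), and a rounding scheme from Kleinberg & Tardos (2002). The main new step is to deduce from transfer alone that overlapping dense pieces can be merged.

## 3. The Downsampling Model

Graphs $G=(V,E)$ are finite and simple, and isolated nodes are discarded. We write $n=|V|$, $m=|E|$, $d_u$ for degrees, and $\mathrm{vol}(U)=\sum_{u\in U}d_u$. The edge density is $2m/n^2$. Mean aggregation is $P=D^{-1}A$, and $\pi(u)=d_u/2m$ is its stationary distribution. For vectors, $|\cdot|$ is the Euclidean norm.

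### 3.1. Piecewise Dense Graphs

**Definition 3.1** (Piecewise dense family). For a partition $\mathcal P$ of $V$, let $\mathrm{cut}(\mathcal P)$ be the fraction of edges joining different parts, and let

$$\mathrm{area}(\mathcal P)=\frac1{2m}\sum_{C\in\mathcal P}|C|^2 .$$

A family $\mathcal G$ is *piecewise dense* if for every $\varepsilon>0$ there is $K(\varepsilon)$ such that each $G\in\mathcal G$ has a partition with cut at most $\varepsilon$ and area at most $K(\varepsilon)$.

In the stretched graphon of $G$, each node is an interval of length $(2m)^{-1/2}$. The definition says that this graphon is concentrated on disjoint diagonal squares of bounded total area. Generalized graphons correspond to a single square. Here the number of squares is unrestricted.

### 3.2. Samples and Crawlers

**Definition 3.2** (Sample). A *sample* consists of node weights $\nu\ge0$ and symmetric edge weights $w\ge0$, where $w(u,v)>0$ only if $uv\in E$ and $\nu(u),\nu(v)>0$. Its shift operator is $T(u,v)=w(u,v)/\nu(u)$ on the support of $\nu$.

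This covers mean aggregation, symmetric normalization, stretching and importance weighting on any subgraph. The *induced sample* on $U\subseteq V$ is the unweighted graph $G[U]$ with its own mean aggregation and its own stationary distribution. If $G[U]$ has no edges, it is the empty sample $\nu=0$.

**Definition 3.3** (Crawler). A *crawler with budget $q$* visits at most $q$ nodes in sequence. Each is either a seed drawn from $\pi$, that is, an endpoint of a random edge, or a uniformly random neighbor of a node visited earlier. The crawler then outputs a sample supported on the visited nodes, with $\nu(V)\le q$.

Its decisions may be random and adaptive, and may use full knowledge of $G$. It is *blind* if it uses only the degrees of visited nodes and which of them are equal or adjacent.

Random-edge, degree-proportional, random-walk and forest-fire exploration (Leskovec & Faloutsos, 2006) are built from these two moves. The bound on $\nu(V)$ prevents a crawler from placing enormous weight on an outcome that it almost never finds.

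## 4. Graph Convolutional Networks on Samples

For a shift operator $S$ and features $x_0=x:V\to\mathbb R^F$, a GCN with $L\ge1$ layers and filter order $R\ge1$ computes

$$x_l=\sigma\Big(\sum_{r=0}^R S^r x_{l-1}H_{l,r}\Big),\qquad \Phi(S,x)=x_L .$$

On the target we use $S=P$. Corollary 5.4 treats symmetric normalization. The stretched operator $A/\sqrt{2m}$ of Shu et al. (2026) does not suit our question, because its norm tends to zero whenever the maximum degree is $o(\sqrt m)$.

The *transfer error* of a random sample is

$$\mathrm{Err}(\Phi,x)=\|\mathbb E\nu-\pi\|_1+\mathbb E\sum_u\nu(u)\,\big|\Phi(T,x)(u)-\Phi(P,x)(u)\big| .\tag{1}$$

The first term asks that samples represent the whole graph. The second is the output error averaged over the sample.

For any $1$-Lipschitz node losses with values in $[0,1]$, (1) bounds the difference between the expected $\nu$-weighted loss on the sample and the $\pi$-weighted loss on the target. If it is at most $\varepsilon$ for all networks in a class, then a minimizer of the former is $2\varepsilon$-optimal for the latter.

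We write $\Phi_{\rm lin}(S,x)=Sx$ for a single linear layer.

## 5. Main Result

We first state the characterization and its consequences, and then the lemmas behind its two directions. We use the following assumptions.

**AS1.** The family $\mathcal G$ is *degree-balanced*: $\mathrm{imb}(B)\to0$ as $B\to\infty$. Here $\mathrm{imb}(B)$ is the supremum, over $G\in\mathcal G$, of the fraction of edges whose endpoint degrees differ by a factor greater than $B$.

**AS2.** The features satisfy $|x(u)|\le1$. Their dimension is arbitrary.

**AS3.** The activation is $1$-Lipschitz with $\sigma(0)=0$, and $\sum_r\|H_{l,r}\|_{\rm op}\le1$ in each layer. The widths are arbitrary.

AS1 does not restrict sparsity. It holds for regular graphs of any degree, and for families with uniformly integrable degrees, including power laws with finite mean. It excludes families in which unbounded stars carry a fixed share of the edges. AS2 and AS3 fix the scale.

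### 5.1. Transferability of GCNs

**Theorem 5.1** (Characterization of transferability). *Under AS1, the following are equivalent.*

*(a) $\mathcal G$ is piecewise dense.*

*(b) For every $\varepsilon>0$ there is a blind crawler with finite budget, returning induced samples, such that $\mathrm{Err}(\Phi,x)\le LR\varepsilon$ for all $G\in\mathcal G$ and all features and GCNs satisfying AS2 and AS3.*

*(c) For every $\varepsilon>0$ there is $q$ such that each $G\in\mathcal G$ has a crawler with budget $q$ for which $\mathrm{Err}(\Phi_{\rm lin},x)\le\varepsilon$ for all $x:V\to\{-1,1\}$.*

*(d) For every $\varepsilon>0$ there is $q$ such that, for each $G\in\mathcal G$ and each $x$ satisfying AS2, some crawler with budget $q$, which may depend on $G$ and $x$, has $\mathrm{Err}(\Phi_{\rm lin},x)\le\varepsilon$.*

*Moreover, (a) itself implies AS1.*

Statement (d) asks for one linear layer, and it lets the sampler know the graph and the features and choose the weights. Statement (b) gives all deep networks from plain induced subgraphs with no such knowledge. Their equivalence shows that better crawling or normalization cannot enlarge the class of degree-balanced families that admit bounded samples.

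A family consists of *expanders* if there is $h>0$ such that $e(U,V\setminus U)\ge h\,\mathrm{vol}(U)$ in each of its graphs whenever $\pi(U)\le1/2$.

**Corollary 5.2** (Necessity of generalized graphons). *For a family of expanders satisfying AS1, statements (a)–(d) hold if and only if every sequence in the family has a subsequence converging to a generalized graphon in the stretched cut distance (proof in Appendix C.1).*

When a partition is known, the error has an explicit rate.

**Theorem 5.3** (Sample size and edge density). *For every graph, partition $\mathcal P$ and $k\ge2$, there is a random induced sample on at most $k$ nodes such that, under AS2 and AS3,*

$$\mathrm{Err}(\Phi,x)\le 6LR\left(\mathrm{cut}(\mathcal P)+\sqrt{\frac{\mathrm{area}(\mathcal P)}{k-1}}\right).$$

*In particular, the error is $O(LR/\sqrt{1+k\rho})$ on every graph of density at least $\rho$.*

*Conversely, for every $k$ and $\rho\in(0,1/2]$, there are arbitrarily large regular graphs of density at least $\rho$, with features satisfying AS2, on which every random sample with at most $k$ nodes has $\mathrm{Err}(\Phi_{\rm lin},x)\ge c/\sqrt{1+k\rho}$. Here $c>0$ is absolute, and the sample need not come from a crawler (proof in Appendix C.2).*

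In the bound of Shu et al. (2026), lower density helps because it exposes more of one fixed limit. Across different targets, lower density makes the worst case harder.

**Corollary 5.4** (Symmetric normalization). *Suppose that $d_{\max}/d_{\min}$ is bounded on $\mathcal G$. Then Theorem 5.1 also holds with $P$ replaced by $D^{-1/2}AD^{-1/2}$ and $\pi$ in (1) replaced by the uniform distribution. In (b), the induced subgraph carries its own symmetric normalization and equal node weights (proof in Appendix C.3).*

### 5.2. From Dense Pieces to Transfer

It is enough to reproduce one aggregation at a typical node.

**Lemma 5.5** (Rooted criterion). *Let $(U,o,p)$ be random, with $o\in U\subseteq V$ and $p>0$. Suppose that $o$ has law $\pi$, that $\Pr(o=u\mid U,p)=d_u/\mathrm{vol}(U)$ for $u\in U$, and that*

$$\mathbb E\Big|\frac1{p\,d_o}\sum_{v\in U,\ v\sim o}x(v)-Px(o)\Big|\le\beta\tag{2}$$

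*for every $x$ satisfying AS2. Then the induced sample on $U$ has $\mathrm{Err}(\Phi,x)\le6LR\beta$ under AS2 and AS3 (proof in Appendix A.1).*

**Lemma 5.6** (Universal sampler). *Statement (a) implies AS1 and (b). The crawler depends only on $\varepsilon$ and the function $K(\cdot)$ (proof in Appendix A.2).*

The sampler keeps each node with probability roughly inverse to its degree. This turns dense pieces of any size into pieces of bounded size. It then clusters the thinned graph locally and returns the cluster of a random seed.

### 5.3. From Transfer to Dense Pieces

**Lemma 5.7** (Finding dense pieces). *Assume AS1 and (d). For every $\varepsilon\in(0,1]$ there are $K_0\ge1$ and $\kappa>0$ with the following property. If $G\in\mathcal G$ and $\mathrm{cut}(\mathcal P)\ge\varepsilon$, then some partition of area at most $K_0$ has inside its parts at least $\kappa m$ of the edges cut by $\mathcal P$ (proof in Appendix B.2).*

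When degrees are large, a forest cannot reproduce aggregation at all of its nodes. A successful crawl must therefore close cycles, and it can do so only in dense regions.

**Lemma 5.8** (Merging dense pieces). *Assume AS1 and (d). For all $K\ge1$ and $\gamma\in(0,1]$ there is $K'$ with the following property. If $G\in\mathcal G$ and $\mathcal P,\mathcal Q$ have area at most $K$, then some partition of area at most $K'$ cuts at most $\gamma m$ of the edges that lie inside a part of $\mathcal P$ or of $\mathcal Q$ (proof in Appendix B.3).*

This lemma is false without (d), as the rook's graph in Section 6 shows.

*Proof of Theorem 5.1.* Lemma 5.6 gives (a)⇒(b) and the last assertion. The implication (b)⇒(c) is immediate.

For (c)⇒(d) we use Grothendieck's inequality (see Pisier, 2012) in the following form. For real integrable functions $f_v$ and Euclidean vectors $|x_v|\le1$,

$$\int\Big|\sum_v f_vx_v\Big|\le2\max_{s_v=\pm1}\int\Big|\sum_v f_vs_v\Big| .$$

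Take $f_v=w(u,v)-\nu(u)P(u,v)$, with $\mathbb E\sum_u$ as the integral. The crawler of (c) then has error at most $2\varepsilon$ for all vector features.

For (d)⇒(a), fix $\varepsilon$ and take $K_0,\kappa$ from Lemma 5.7. Start from the partition into singletons, whose area is at most $1$. While the current partition has cut at least $\varepsilon$, apply Lemma 5.7 and merge the two partitions by Lemma 5.8 with $\gamma=\kappa/2$. Each round lowers the cut by at least $\kappa/2$, so there are at most $2/\kappa$ rounds. The final area is therefore bounded independently of $G$. ∎

## 6. Examples

**Generalized graphons.** A sequence converging to a generalized graphon is piecewise dense, with one nontrivial part (Appendix C.1). Statement (b) then holds without smoothness or rapid decay. Families of density bounded below are covered by the one-part partition.

**Bounded degree.** With maximum degree $\Delta$, area at most $K$ implies that all but $\varepsilon n$ nodes lie in parts of size at most $K\Delta/\varepsilon$. Conversely, parts of size at most $k$ give area at most $k$. So piecewise dense means hyperfinite.

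**Geometric graphs.** Fix $j$, take any finite set in $\mathbb R^j$, and join points at distance at most $1$. A randomly shifted grid of side $j/\varepsilon$ cuts at most an $\varepsilon$ fraction of the edges in expectation. Each cell splits into $M=M(j,\varepsilon)$ cliques. The squared sizes of all these cliques sum to at most $2m+n\le4m$, so the area is at most $2M$ by Cauchy–Schwarz. One crawler thus serves all such graphs, at every density.

**Scaled graphons.** Draw $G_n$ from $\alpha_nW$, where $0\le W\le1$, $\int W>0$, and $(\log n)/n\le\alpha_n\to0$. Almost surely $m=\Theta(\alpha_nn^2)$ and $d_{\max}=O(\alpha_nn)$. Nodes of degree below $\xi\alpha_nn$ have $\pi$-mass $O(\xi)$, so AS1 holds.

A partition of bounded area has parts of size $o(n)$. For any fixed $J$, these can be grouped into $J$ classes of size at most $2n/J$. A Chernoff bound and a union bound over $J^n$ colorings show that, almost surely for large $n$, every such grouping keeps at most $2\alpha_nn^2/J$ edges. Hence the cut tends to $1$, and (b)–(d) fail. GCNs converge on such models under the hypotheses of Keriven et al. (2020), but no bounded crawl gives arbitrarily accurate transfer.

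**The crawling restriction is needed.** In the rook's graph, two cells of an $s\times s$ board are adjacent if they share a row or a column. These are regular expanders of vanishing density, so they are not piecewise dense (Appendix C.1). Yet $k$ random rows and $k$ random columns induce a sample satisfying (2) with $\beta=(k-1)^{-1/2}$. Good samples exist, but a bounded crawl cannot find them.

**AS1 is needed.** Stars are not piecewise dense. They satisfy (d), by taking the center and a few random leaves.

## 7. Conclusion

For degree-balanced graphs of any sparsity, GCNs transfer from bounded crawls exactly when the graphs are piecewise dense. On expanders, this leaves only generalized graphons.

The necessity direction is qualitative: it gives no useful bound on $K(\varepsilon)$ in terms of the budget. The theorem concerns undirected samples with the loss taken over the whole sample. It does not constrain methods that evaluate a directed computation tree only at its root (Hamilton et al., 2017). A characterization without AS1 remains open.

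## References

- Alimohammadi, Y., Ruiz, L., and Saberi, A. A local graph limits perspective on sampling-based GNNs. arXiv:2310.10953, 2023.
- Amran, O., Gilat, T., and Levie, R. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785, 2026.
- Bollobás, B. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- Borgs, C., Chayes, J. T., Cohn, H., and Holden, N. Sparse exchangeable graphs and their limits via graphon processes. *JMLR*, 2018.
- Chiang, W.-L., et al. Cluster-GCN: An efficient algorithm for training deep and large graph convolutional networks. *KDD*, 2019.
- Elek, G. The combinatorial cost. *Enseign. Math.*, 2007.
- Hamilton, W., Ying, R., and Leskovec, J. Inductive representation learning on large graphs. *NeurIPS*, 2017.
- Hassidim, A., Kelner, J., Nguyen, H., and Onak, K. Local graph partitions for approximation and testing. *FOCS*, 2009.
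- Hladký, J., Komlós, J., Piguet, D., Simonovits, M., Stein, M., and Szemerédi, E. The approximate Loebl–Komlós–Sós conjecture I: The sparse decomposition. *SIAM J. Discrete Math.*, 2017.
- Ji, F., Jian, X., and Tay, W. P. Modeling sparse graph sequences and signals using generalized graphons. *IEEE Trans. Signal Process.*, 2024.
- Keriven, N., Bietti, A., and Vaiter, S. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
- Kipf, T. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- Kleinberg, J. and Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- Le, T. and Jegelka, S. Limits, approximation and size transferability for GNNs on sparse graphs via graphops. *NeurIPS*, 2023.
- Le, T. and Weber, M. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069, 2026.
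- Leskovec, J. and Faloutsos, C. Sampling from large graphs. *KDD*, 2006.
- Luby, M. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 1986.
- Mohar, B. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B*, 1989.
- Pisier, G. Grothendieck's theorem, past and present. *Bull. AMS*, 2012.
- Romero, M., Wrochna, M., and Živný, S. Pliability and approximating Max-CSPs. *J. ACM*, 2023.
- Ruiz, L., Chamon, L., and Ribeiro, A. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.
- Shu, Q., Sheng, H., Ji, F., Feng, H., and Hu, B. Size transferability of graph convolutional networks across sparsity: A generalized graphon perspective. *ICML*, 2026.
- Wang, Z., Ruiz, L., and Ribeiro, A. Geometric graph filters and neural networks: Limit properties and discriminability trade-offs. *IEEE Trans. Signal Process.*, 2024.
- Zeng, H., et al. GraphSAINT: Graph sampling based inductive learning method. *ICLR*, 2020.

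## A. From Dense Pieces to Transfer: Proof

### A.1. Proof of Lemma 5.5

On $U$, set $\tilde\nu(u)=d_u/\mathrm{vol}(U)$ and $z(u)=d_u^U/(pd_u)$, where $d_u^U$ is the degree in $G[U]$. Then $\mathbb E\tilde\nu=\pi$. Taking $x\equiv1$ in (2) gives $\mathbb E\sum_u\tilde\nu(u)|z(u)-1|\le\beta$.

The weights $\nu$ of the induced sample are the normalization of $\tilde\nu z$, or zero if $z\equiv0$. In both cases $\|\nu-\tilde\nu\|_1\le2\sum_u\tilde\nu(u)|z(u)-1|$. So $\mathbb E\|\nu-\tilde\nu\|_1\le2\beta$, which bounds the first term of (1).

Put $Tx=0$ at isolated nodes of $G[U]$. The estimator in (2) is $z(o)Tx(o)$, and

$$|Tx-Px|\le|zTx-Px|+|z-1| .$$

The expected $\tilde\nu$-average of the left side is therefore at most $2\beta$. Since $|Tx-Px|\le2$ and $\nu(V)\le1$, passing from $\tilde\nu$ to $\nu$ adds at most $\|\nu-\tilde\nu\|_1$. Thus

$$\mathbb E\|Tx-Px\|_{L^1(\nu)}\le4\beta .\tag{3}$$

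The operator $T$ is a contraction on $L^1(\nu)$. Let $y$ and $\tilde y$ be the hidden features of one layer on the target and on the sample. Restricting functions to the sample where needed,

$$T^r\tilde y-P^ry=T^r(\tilde y-y)+\sum_{j<r}T^{r-1-j}(T-P)P^jy .$$

Each $P^jy$ is deterministic and satisfies AS2. By (3) and AS3, each layer adds at most $4R\beta$ to the expected error. The total is at most $(4LR+2)\beta\le6LR\beta$. ∎

### A.2. Proof of Lemma 5.6

**Balance.** Take a partition with cut at most $\varepsilon$ and area at most $K$, and let $C_u$ be the part containing $u$. Nodes with $d_u<\varepsilon|C_u|/K$ have $\pi$-mass at most $\varepsilon$. Nodes with $d_u>2|C_u|$ have most of their edges cut, so their mass is at most $2\varepsilon$. An uncut edge between the remaining nodes has degree ratio at most $2K/\varepsilon$. Hence $\mathrm{imb}(2K/\varepsilon)\le7\varepsilon$, which gives AS1.

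**Parameters.** Fix $\xi\in(0,1)$ and choose $B_0\ge2$ with $\mathrm{imb}(B_0)\le\xi/2$, using the bound just proved. Set

$$B=B_0^{2/\xi},\qquad\lambda=\xi^{-2},\qquad\Delta=\lceil\lambda B/\xi\rceil,\qquad\varepsilon_0=\frac{\xi^2}{3\Delta},$$

$$k=\lceil2\Delta K(\varepsilon_0)/\varepsilon_0\rceil,\qquad M=k^2\Delta^{2k}.$$

Choose $J$ with $(1-1/(eM))^J\le\varepsilon_0/\xi$.

**The sampler.** We first describe a process on the whole graph.

1. Draw $\tau$ uniformly from $[0,1)$. Let $D_u$ be the largest number of the form $B^{\tau+j}$, $j\in\mathbb Z$, that is at most $d_u$. Nodes with equal $D_u$ form a *band*.
2. Keep each node independently with probability $p_u=\min(1,\lambda/D_u)$. Let $G_1$ consist of the kept nodes and the edges between kept nodes of the same band.
3. Delete all edges at nodes whose degree in $G_1$ exceeds $\Delta$. Call the result $G_2$.
4. Perform $J$ rounds on $G_2$. A *candidate* is a connected set $X$ of at most $k$ remaining nodes with at most $\xi|X|$ edges to other remaining nodes. In each round, mark every candidate independently with probability $1/M$. Remove, as a cluster, each marked candidate that meets no other marked candidate. Nodes left at the end become singleton clusters.

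To sample, draw $o\sim\pi$ and run the process with $o$ forced to be kept. Let $U$ be the cluster of $o$, and let $p=p_o$.

Write $\mathbb E^\circ$ for this rooted process and $\mathbb E$ for the unrooted one. For any function $f$ of a node and the outcome,

$$\mathbb E^\circ f(o)=\mathbb E\sum_{u\text{ kept}}\frac{\pi(u)}{p_u}f(u).\tag{4}$$

Since $p_u$ is constant on each cluster, (4) shows that the root has the conditional law required in Lemma 5.5.

Give each kept node the weight $\omega_u=1/(2mp_u^2)$, and give each edge of $G_1$ the common weight of its endpoints. We have $1\le p_ud_u\le\lambda B$, so the expected total node weight is at most $1$. By (4), any random edge set $F$ of $G_1$ satisfies

$$\mathbb E^\circ\frac{\deg_F(o)}{pd_o}=2\,\mathbb E\,\omega(F).\tag{5}$$

**Edges lost in step 3.** For an integer $s\ge0$ we have $s\mathbf 1_{s>\Delta}\le s(s-1)/\Delta$. The expected deleted weight is therefore at most

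$$\frac1\Delta\sum_up_u\omega_u(p_ud_u)^2\le\frac{\lambda B}\Delta\le\xi .$$

**Edges lost in step 4.** Fix a partition with cut at most $\varepsilon_0$ and area at most $K(\varepsilon_0)$. Call the intersection of a part and a band a *block*. Let $F_0$ consist of the edges of $G_2$ that are cut by the partition or lie in a block with more than $k$ kept nodes. The components of $G_2-F_0$ have at most $k$ nodes.

The cut edges have expected weight at most $\varepsilon_0/2$. A block $C$ with $s$ kept nodes, each of weight $\omega$, contributes at most $\omega\Delta s(s-1)/k$. Given $\tau$, this has mean at most $\Delta|C|^2/(2mk)$. Summing over blocks gives $\mathbb E\,\omega(F_0)\le\varepsilon_0$.

In any round, consider the components of the remaining graph minus $F_0$. A component $X$ that is not a candidate has more than $\xi|X|$ boundary edges, all in $F_0$. So the remaining nodes that lie in no candidate have weight at most $2\omega(F_0)/\xi$.

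Each candidate meets at most $M$ candidates, itself included, and is therefore removed with probability at least $1/(eM)$. The expected remaining node weight $y_j$ after $j$ rounds satisfies

$$y_{j+1}\le y_j-\frac{y_j-2\varepsilon_0/\xi}{eM}.$$

Hence $y_J\le3\varepsilon_0/\xi$. Each edge of $G_2$ between different clusters was a boundary edge of a removed candidate or joins two leftover nodes. These edges have expected weight at most $\xi+\Delta y_J\le2\xi$.

**Verification of (2).** By (5), replacing the neighbors of $o$ in $U$ by all its neighbors in $G_1$ changes the estimator by at most $6\xi$ in expectation.

Given $o$ and $\tau$, the new estimator has variance at most $(1-p)/(pd_o)\le\xi^2$. Its mean differs from $Px(o)$ by at most the fraction of neighbors of $o$ in other bands. An edge $uv$ crosses bands with probability at most $|\log_B(d_u/d_v)|$, so this fraction has mean at most $\xi$. Thus (2) holds with $\beta=8\xi$.

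**Implementation by a blind crawler.** The cluster of $o$ is determined by the marks and by a ball around $o$ in $G_1$ whose radius depends only on $k$ and $J$. Explore this ball breadth first.

To expand a node $u$, draw $N_u\sim\mathrm{Bin}(d_u,p)$ and query random neighbors of $u$ until $N_u$ distinct ones have appeared. This selects each neighbor independently with probability $p$. Ignore selected nodes in other bands. Also ignore those whose status is already known, namely $o$ and the neighbors of previously expanded nodes. Declare the others kept. This generates the ball with the correct law.

An expansion takes at most $\mathbb EN_u^2\le(\lambda B+1)^2$ queries in expectation, and produces at most $\lambda B$ new nodes in expectation. So the expected number of queries is bounded in terms of the parameters. By Markov's inequality, some budget $q$ is exceeded with probability at most $\xi$. Return the empty sample in that event, which adds at most $\xi$ to (1).

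Lemma 5.5 now gives error at most $49LR\xi$. Take $\xi\le\varepsilon/49$. ∎

## B. From Transfer to Dense Pieces: Proof

Throughout this appendix AS1 and (d) hold. Constants may depend on $\mathcal G$, but not on $G$ or on the given partitions.

### B.1. Test Features and the Exploration Forest

Define the residual $Y(u,v)=w(u,v)-\nu(u)P(u,v)$, and write $\|Yx\|_1=\sum_u|Yx(u)|$. For $\Phi_{\rm lin}$, the second term of (1) is $\mathbb E\|Yx\|_1$.

Apply (d) to a rescaled concatenation of features. It follows that for each $\delta>0$ there is a budget $q(\delta)$ such that, for any $G\in\mathcal G$ and any four vector-valued maps $x_1,\dots,x_4$ on $V$, some crawler with this budget satisfies

$$\|\mathbb E\nu-\pi\|_1\le\delta,\qquad\mathbb E\|Yx_i\|_1\le\delta\max_v|x_i(v)|\quad(1\le i\le4).\tag{6}$$

We write $\mathbf e_\alpha$ for orthonormal vectors indexed by nodes or by sets.

To remove adaptivity, let $\mathcal T$ be the forest with $q$ roots in which each vertex of depth less than $q$ has $q$ children. Its size $N$ depends only on $q$. Assign a node $Z_t\in V$ to each $t\in\mathcal T$: roots receive independent draws from $\pi$, and each child independently receives a uniform neighbor of its parent's node.

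Any crawler with budget $q$ can be run by reading unused roots and children. Its sample is then supported on $\{Z_t\}$. By reversibility, the nodes along any path of $\mathcal T$ form a stationary random walk.

### B.2. Proof of Lemma 5.7

Let $F$ be the set of edges cut by $\mathcal P$. Put $d_*=32/\varepsilon$ and $I=\{u:d_u>d_*\}$. Let $F'$ be the set of edges of $F$ with both ends in $I$.

**Step 1: low degrees.** Suppose that $|F'|<\varepsilon m/2$. Choose $B\ge1$ with $\mathrm{imb}(B)\le\varepsilon/4$. At least $\varepsilon m/4$ edges of $F$ have both degrees at most $Bd_*$. They contain a matching of size at least $\varepsilon m/(8Bd_*)$. The matched pairs and the remaining singletons form a partition of area at most $2$, as required.

From now on assume $|F'|\ge\varepsilon m/2$.

**Step 2: the crawl closes a cycle.** Apply (6) with $\delta=\varepsilon/48$ and $q=q(\delta)$ to the features

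$$1,\qquad\mathbf 1_I(v),\qquad\mathbf 1_I(v)\,\mathbf e_{\mathcal P(v)},\qquad\mathbf e_v,$$

where $\mathcal P(v)$ is the part containing $v$. Let

$$W=\sum_{u\in I}\ \sum_{v\in I\setminus\mathcal P(u)}w(u,v).$$

By the second and third features, replacing $w(u,v)$ by $\nu(u)P(u,v)$ changes $\mathbb EW$ by at most $2\delta$. Replacing $\mathbb E\nu$ by $\pi$ costs at most another $\delta$. Hence $\mathbb EW\ge|F'|/m-3\delta$.

Let $\mathcal E$ be the event that the edges of $F'$ among $\{Z_t\}$ contain a cycle. We always have $W\le\nu(V)+\|Y1\|_1$, so $\mathbb E[W\mathbf 1_{\mathcal E}]\le q\Pr(\mathcal E)+\delta$.

Outside $\mathcal E$ these edges form a forest, and can be oriented with out-degree at most one. Then

$$W\le2\sum_{u\in I}\max_vw(u,v)\le\frac{2\nu(V)}{d_*}+2\sum_u\max_v|Y(u,v)| .$$

By the fourth feature, the right side has mean at most $4/d_*+2\delta$. Combining the three estimates,

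$$q\Pr(\mathcal E)\ge\varepsilon/2-6\delta-4/d_*=\varepsilon/4 .$$

On $\mathcal E$, choose one index in $\mathcal T$ for each node of a cycle. Since $\mathcal T$ has no cycle, two consecutive indices are nonadjacent in $\mathcal T$. A union bound over pairs of indices gives, for a stationary walk $(X_i)$,

$$\Pr(X_0X_r\in F)\ge c:=\frac{\varepsilon}{4qN^2}\tag{7}$$

for some $r\in\{2,\dots,2q\}\cup\{\infty\}$. Here $X_\infty$ denotes an independent draw from $\pi$.

**Step 3: finite $r$.** By AS1, choose $B\ge1$ such that, with probability at least $1-c/4$, all degrees along $X_0,\dots,X_{2q}$ are within a factor $B$ of each other. Put $c_1=c/(16B^3)$. Call a nonempty set $C$ *good* if

$$2e_F(C)\ge c_1\max\big(\mathrm{vol}(C),|C|^2\big),$$

where $e_F(C)$ counts the edges of $F$ inside $C$. Take a maximal family of disjoint good sets, with union $U$.

We claim that $\pi(U)>c/4$. Otherwise, with probability at least $c/4$, we have $X_0X_r\in F$, both ends lie outside $U$, and the degrees along $X_0,\dots,X_r$ are within a factor $B$. Fix values of $X_1,\dots,X_{r-1}$ for which this event has conditional probability at least $c/4$, and write $y=X_1$, $z=X_{r-1}$. Then $d_y/B\le d_z\le Bd_y$. Conditionally, $X_0$ and $X_r$ are independent uniform neighbors of $y$ and $z$.

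Let $C$ be the set of neighbors of $y$ or $z$ that lie outside $U$ and have degree at most $Bd_y$. Then

$$2e_F(C)\ge\frac c4d_yd_z\ge\frac{c\,d_y^2}{4B},\qquad|C|\le2Bd_y,\qquad\mathrm{vol}(C)\le2B^2d_y^2 .$$

So $C$ is good, contradicting maximality.

The good sets therefore contain at least $c_1cm/4$ edges of $F$. Together with singletons, they form a partition of area at most $1+1/c_1$.

**Step 4: $r=\infty$.** Put $s=\sqrt{2m}$. For $B\ge1$ and $M>0$, at most $Bs/M$ nodes have degree above $Ms/B$. Considering a uniformly random oriented edge gives

$$\pi\{u:d_u>Ms\}\le\mathrm{imb}(B)+B^2/M^2 .$$

Choose $B$ and then $M$ so that this is at most $c/4$.

By (7), the ordered pairs $(u,v)$ with $uv\in F$ and both degrees at most $Ms$ have $\pi\otimes\pi$-mass at least $c/2$. Each has mass at most $M^2/s^2$. There are at most $s^2$ such pairs, so those with an endpoint of degree below $cs/(4M)$ contribute at most $c/4$ in total.

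Hence $C=\{u:d_u\ge cs/(4M)\}$ contains at least $cm/(4M^2)$ edges of $F$. Also $|C|\le4Ms/c$. The partition into $C$ and singletons has area at most $1+16M^2/c^2$.

Taking the worst constants from Steps 1, 3 and 4 proves the lemma. ∎

### B.3. Proof of Lemma 5.8

**Step 1: well-connected pieces.** Put $\xi=\gamma/(16(1+K))$ and $\zeta=\xi^2$. Process each part $C$ of $\mathcal P$ as follows.

1. Discard the nodes with $d_u>|C|/\xi$.
2. Repeatedly split a current set into $X,X'$ whenever $e(X,X')<\xi|X||X'|$.
3. Discard the resulting sets that are singletons or have fewer than $\xi|C|$ nodes.

Over all parts, these operations lose at most $2\xi m$, $\xi Km$ and $\xi Km$ internal edges respectively. For the second, note that each pair of nodes is separated at most once. The total loss is at most $\gamma m/8$.

Call the surviving sets *pieces*, and denote their family by $\mathcal A$. A node $u$ of a piece $a$ satisfies $\xi(|a|-1)\le d_u\le|C|/\xi$. Consequently

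$$\zeta|a|\le d_u\le|a|/\zeta\quad(u\in a),\qquad e(X,a\setminus X)\ge\zeta|X||a\setminus X|\quad(X\subseteq a).\tag{8}$$

Construct $\mathcal B$ from $\mathcal Q$ in the same way. We treat $\mathcal A$ and $\mathcal B$ as disjoint index sets.

A *cell* is a nonempty intersection $c=a\cap b$ with $a\in\mathcal A$ and $b\in\mathcal B$. We view it as an edge joining $a$ and $b$ in a bipartite graph on the pieces.

**Step 2: an accurate sample is equidistributed within pieces.** For a piece $a$ of either family, define the vector $\Gamma_a$, indexed by the cells $c\subseteq a$, by

$$\Gamma_a(c)=\nu(c)-\nu(a)\,\pi(c)/\pi(a).$$

We claim that for every $\delta>0$, some crawler with budget $q(\delta)$ satisfies

$$\|\mathbb E\nu-\pi\|_1\le\delta,\qquad\mathbb E\sum_{a\in\mathcal A\sqcup\mathcal B}|\Gamma_a|\le C_*\delta,\qquad C_*=144\zeta^{-4}.\tag{9}$$

Let $x(u)=\mathbf e_c$ if $u$ lies in the cell $c$, and $x(u)=0$ if $u$ lies in no cell. Let $\bar x_a$ be the $\pi$-average of $x$ on $a$. Then $\Gamma_a=\sum_{u\in a}\nu(u)(x(u)-\bar x_a)$.

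On each $a\in\mathcal A$, solve

$$\sum_{v\in a,\ v\sim u}\big(g(u)-g(v)\big)=d_u\big(x(u)-\bar x_a\big),\qquad\sum_{u\in a}g(u)=0 .\tag{10}$$

A solution exists because $G[a]$ is connected and the right side sums to zero.

To bound $g$, we use Cheeger's inequality (Mohar, 1989). If a graph has maximum degree $\Delta$ and $e(X,X^c)\ge i|X|$ for every set $X$ of at most half its nodes, then its Laplacian has spectral gap at least $i^2/(2\Delta)$. By (8), the gap of $G[a]$ is at least $\zeta^2|a|/8$.

The right side of (10) has norm at most $2|a|/\zeta$ at each node. So the root mean square of $|g|$ on $a$ is at most $16\zeta^{-3}$. Each node has at least $\zeta|a|/2$ neighbors in $a$, and (10) then gives

$$\tfrac12\zeta|a|\,|g(u)|\le\sum_{v\in a}|g(v)|+2|a|/\zeta\le18\zeta^{-3}|a| .$$

Thus $|g|\le36\zeta^{-4}$.

Since $w$ is symmetric, $\sum_{u,v\in a}w(u,v)(g(u)-g(v))=0$. Together with (10), this yields

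$$\Gamma_a=\sum_{u,v\in a}\nu(u)P(u,v)\big(g(u)-g(v)\big)=-\sum_{u,v\in a}Y(u,v)\big(g(u)-g(v)\big).$$

Let $x_1(v)=\mathbf e_a$ and $x_2(v)=\mathbf e_a\otimes g(v)$ for $v\in a\in\mathcal A$, and let both vanish elsewhere. For $u\in a$, the sums $\sum_{v\in a}Y(u,v)$ and $\sum_{v\in a}Y(u,v)g(v)$ are the $a$-components of $Yx_1(u)$ and $Yx_2(u)$. Therefore

$$\sum_{a\in\mathcal A}|\Gamma_a|\le36\zeta^{-4}\|Yx_1\|_1+\|Yx_2\|_1 .$$

Define $x_3,x_4$ in the same way for $\mathcal B$. Then (6) gives (9).

**Step 3: small cells have little mass.** For a parameter $\theta>0$, call a cell *thin* if $|c|\le\theta\min_{v\in c}d_v$, and *thick* otherwise. By (8), a thin cell in a piece $a$ satisfies

$$\pi(c)\le\theta\zeta^{-3}\pi(a),\tag{11}$$

and each piece contains at most $1/(\theta\zeta)$ thick cells. Let $V_{\rm thin}$ be the union of the thin cells. We show that $\pi(V_{\rm thin})\le\gamma/8$ for some $\theta$ independent of $G$.

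Use (9) with $\delta=\gamma/(24(1+C_*))$. Let $q=q(\delta)$, and let $N$ be the size of the exploration forest. Let $\mathcal E$ be the event that the thin cells met by $\{Z_t\}$ contain a cycle in the bipartite graph on the pieces.

Reveal the $Z_t$ one at a time, parents first. When a cycle is first completed, the new node lands in a thin cell both of whose pieces have already been met. At any time there are at most $N^2$ such cells. Fix one of them, $c$, and fix $B\ge1$.

- A seed lands in $c$ with probability at most $\theta\zeta^{-3}$, by (11).
- A step from $u$ lands at a node of $c$ of degree at most $Bd_u$ with probability at most $\theta B$. Indeed, if $c$ contains such a node, then $|c|\le\theta Bd_u$.

Each edge of $\mathcal T$ maps to a uniformly random edge of $G$. So the probability that some step increases the degree by a factor greater than $B$ is at most $N\,\mathrm{imb}(B)$. Hence

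$$\Pr(\mathcal E)\le N\,\mathrm{imb}(B)+N^3\theta(B+\zeta^{-3}).$$

Outside $\mathcal E$, the thin cells that were met form a forest. Each can be assigned to one of its two pieces so that no piece is used twice. If $c$ is assigned to $a$, then (11) gives $\nu(c)\le\theta\zeta^{-3}\nu(a)+|\Gamma_a|$. On $\mathcal E$ we use $\nu(V)\le q$. Altogether,

$$\pi(V_{\rm thin})\le\delta+\mathbb E\nu(V_{\rm thin})\le(1+C_*)\delta+2q\theta\zeta^{-3}+q\Pr(\mathcal E).$$

The first term is $\gamma/24$. Since $q$ and $N$ are already fixed, choosing $B$ large and then $\theta$ small makes the total at most $\gamma/8$. At most $\gamma m/4$ edges touch $V_{\rm thin}$.

**Step 4: a second crawler produces the partition.** With $\theta$ fixed, choose $\delta'>0$ so that

$$8\delta'+4C_*\delta'/\sqrt{\theta\zeta}\le\gamma/2 .$$

Apply (9) with $\delta'$, and let $q'=q(\delta')$. From now on, $\nu$ and $\Gamma$ refer to this crawler.

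For each piece put $f(a)=\nu(a)/\pi(a)$. For a cell $c=a\cap b$,

$$\pi(c)\,|f(a)-f(b)|=|\Gamma_a(c)-\Gamma_b(c)| .$$

Each piece has at most $1/(\theta\zeta)$ thick cells. By Cauchy–Schwarz and (9),

$$\mathbb E\sum_{c=a\cap b\text{ thick}}\pi(c)\,|f(a)-f(b)|\le C_*\delta'/\sqrt{\theta\zeta}.\tag{12}$$

Let $V_0$ be the set of nodes that lie in some piece but not in $V_{\rm thin}$. For $u\in V_0$, let $\phi(u)$ be the value of $f$ on its $\mathcal A$-piece if it has one, and on its $\mathcal B$-piece otherwise. Let $E_0$ be the set of edges within $V_0$ whose ends share a piece.

The function $\phi$ is constant on each $\mathcal A$-piece. On a $\mathcal B$-piece $b$, it differs from $f(b)$ only on thick cells. So (12) gives

$$\mathbb E\sum_{uv\in E_0}|\phi(u)-\phi(v)|\le2mC_*\delta'/\sqrt{\theta\zeta}.\tag{13}$$

In each family, the pieces with $\mathbb Ef(a)<1/2$ have total $\pi$-mass at most $2\delta'$. Hence at most $8\delta'm$ edges touch a node of $V_0$ with $\mathbb E\phi(u)<1/2$. Let $V_1$ consist of the other nodes of $V_0$.

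We now round $\phi$. Take independent copies $\phi_1,\phi_2,\dots$ and independent thresholds $t_1,t_2,\dots$, uniform on $[0,2mq']$. This interval contains all values of $\phi$. Assign $u\in V_1$ to the first index $i$ with $\phi_i(u)>t_i$. Nodes with the same index form a class, and nodes outside $V_1$ become singletons.

For $u,v\in V_1$, look at the first index that captures either of them. They are separated with probability

$$\frac{\mathbb E|\phi(u)-\phi(v)|}{\mathbb E\max(\phi(u),\phi(v))}\le2\,\mathbb E|\phi(u)-\phi(v)| .$$

By (13) and the choice of $\delta'$, some outcome cuts at most $\gamma m/2$ edges of $E_0$. Steps 1 and 3 each lost at most $\gamma m/4$ edges, so the total is at most $\gamma m$.

It remains to bound the area. A sample has at most $q'$ nodes, so each class $X$ is covered by at most $2q'$ pieces. By Cauchy–Schwarz,

$$\sum_X|X|^2\le2q'\sum_X\sum_{a\in\mathcal A\sqcup\mathcal B}|X\cap a|^2\le2q'\sum_{a\in\mathcal A\sqcup\mathcal B}|a|^2\le4q'K\cdot2m .$$

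Including the singletons, the area is at most $K'=4q'K+1$. ∎

## C. Consequences and Rates: Proof

### C.1. Proof of Corollary 5.2

A family has *uniformly regular tails* if for every $\varepsilon>0$ there is $M$ such that each of its graphs has a set of at most $M\sqrt m$ nodes containing all but $\varepsilon m$ edges.

Borgs et al. (2018, Theorem 15 and its corollaries) prove that a sequence of simple graphs with this property has a subsequence converging in the stretched cut distance, and that every convergent sequence has the property. If a family lacks it, choose graphs that violate it for a fixed $\varepsilon$ and $M=1,2,\dots$. This sequence has no convergent subsequence. So the convergence condition in the corollary is equivalent to uniformly regular tails.

Uniformly regular tails imply (a), by taking one part and singletons.

Conversely, let an expander have a partition with cut at most $\varepsilon<h$ and area at most $K$. The parts with $\pi(C)\le1/2$ have total volume at most $2\varepsilon m/h$. Exactly one part remains. It has at most $\sqrt{2Km}$ nodes and contains all but $2\varepsilon m/h$ edges. ∎

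### C.2. Proof of Theorem 5.3

**Upper bound.** Draw $o\sim\pi$, and let $C$ be its part. If $|C|\le k$, take $U=C$ and $p=1$. Otherwise let $U$ consist of $o$ and a uniform $(k-1)$-subset of $C\setminus\{o\}$, and put $p=(k-1)/(|C|-1)$. The root has the conditional law required in Lemma 5.5.

Given $o$, the bias of the estimator in (2) is at most the fraction of edges at $o$ that leave $C$. This averages to $\mathrm{cut}(\mathcal P)$. The variance is zero if $p=1$, and otherwise at most

$$\frac1{pd_o}\le\frac{|C|}{(k-1)d_o}.$$

The $\pi$-average of the right side is $\mathrm{area}(\mathcal P)/(k-1)$. Lemma 5.5 gives the stated bound. The density bound follows because the one-part partition has area at most $1/\rho$ and the error of an induced sample never exceeds $4$.

**Lower bound.** Let $N$ be the largest even integer at most $3/\rho$. Then $N\ge\max(6,2/\rho)$. There are cubic graphs on every such number of nodes whose random walks have spectral gap bounded below by an absolute constant. This follows from Bollobás (1988) and Cheeger's inequality for large $N$, and any connected cubic graph serves for small $N$.

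Blow up such a graph by $t=\lceil2k/N\rceil$, replacing nodes by independent sets of size $t$ and edges by complete bipartite graphs. The resulting graph $H$ has at least $2k$ nodes and is regular of degree $d=3t\le3(1+k\rho)$. Blowing up adds only zero eigenvalues to the walk. So $e(X,X^c)\ge hd|X|$ whenever $|X|\le k$, for an absolute $h\in(0,1]$.

Let $G$ be any blow-up of $H$. Its density is $3/N\ge\rho$. Give every node in the class of $a\in V(H)$ the feature $\mathbf e_a$.

For a sample on at most $k$ nodes, let $\nu_a$ and $w_{ab}$ be the total weights on classes and between classes. Summing the residual within each class and using the triangle inequality,

$$\|Yx\|_1\ge\sum_a\Big(\sum_{b\sim a}\big(w_{ab}-\tfrac{\nu_a}d\big)^2\Big)^{1/2}\ge d^{-1/2}\sum_a\sum_{b\sim a}\big|w_{ab}-\tfrac{\nu_a}d\big|\ge d^{-3/2}\sum_{ab\in E(H)}|\nu_a-\nu_b| .$$

The last step uses $w_{ab}=w_{ba}$.

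For $s\ge0$, the set $\{a:\nu_a>s\}$ has at most $k$ elements. Integrating the expansion bound over $s$ gives $\|Yx\|_1\ge hd^{-1/2}\nu(V)$. Therefore

$$\mathrm{Err}(\Phi_{\rm lin},x)\ge|\mathbb E\nu(V)-1|+hd^{-1/2}\,\mathbb E\nu(V)\ge hd^{-1/2}\ge\frac{h}{\sqrt{3(1+k\rho)}} .\qquad∎$$

### C.3. Proof of Corollary 5.4

Suppose $d_{\max}\le Bd_{\min}$, and put $\psi(u)=\sqrt{nd_u/2m}$. Then $\psi^2\in[1/B,B]$, $\pi=\psi^2/n$, and $S:=D^{-1/2}AD^{-1/2}=\psi P\psi^{-1}$. The proofs of (b)⇒(c)⇒(d) are unchanged.

For (d)⇒(a), given $x$, take a sample that is accurate for $S$ and the features $\psi x/\sqrt B$. Replace it by

$$\nu'=\psi^2\nu,\qquad w'(u,v)=\psi(u)\psi(v)\,w(u,v).$$

The residual of the new sample with respect to $P$ is $\psi(u)\big(w(u,v)-\nu(u)S(u,v)\big)\psi(v)$. The error and the budget each grow by a factor of at most $B$. So (d) holds for $P$, and Theorem 5.1 gives (a).

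For (a)⇒(b), use the sampler of Appendix A.2 and the notation of Appendix A.1. The weights $\hat\nu=\tilde\nu/\psi^2$ are constant on $U$, have total at most $B$, and satisfy $\mathbb E\hat\nu\equiv1/n$.

Let $S_U$ be the symmetric normalization of $G[U]$, with zero rows at isolated nodes. It is a contraction on $L^2(\hat\nu)$, and direct substitution gives $S_U(\sqrt z\,y)=\sqrt z\,\psi\,T(y/\psi)$. Hence

$$S_Uy-Sy=S_U\big((1-\sqrt z)y\big)+(\sqrt z-1)\,\psi\,T(y/\psi)+\psi\,(T-P)(y/\psi).$$

Since $(1-\sqrt z)^2\le|1-z|$, the estimates of Appendix A.1 bound the expected squared $L^2(\hat\nu)$-norm of each term by $O_B(\beta)\max|y|^2$.

Since $S\psi=\psi$, all hidden features on the target and their shifts satisfy $|y|\le\sqrt B\,\psi\le B$. Telescoping as in Appendix A.1, now in $L^2(\hat\nu)$, gives error $O_B(LR\sqrt\beta)$. Truncating the crawl adds at most $B\xi$. As $\beta=8\xi$ is arbitrarily small, (b) follows. ∎
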